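\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Semi-tractability of continuous time control problems with two volatility regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite horizon control of a uniformly elliptic diffusion in
$\R^d$ with bounded Lipschitz data. Suppose that the covariance matrices
available at each point lie on a line segment, as they do whenever there are
two actions, and that the ends of the segment are comparable within a factor
$\nu$. We construct a stochastic mesh algorithm which, given evaluations of the
Hamiltonian, computes the value at one point with accuracy $\varepsilon$ at
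expected cost at most $\varepsilon^{-C\nu\log(2\nu d)}$, once $\varepsilon$ is
below a threshold depending on $d$ and on the bounds for the data. For every
fixed $\nu$, however large, these fully nonlinear problems are therefore
semi-tractable. Two lower bounds, valid for all randomized algorithms, delimit
this result. If each of the $d$ variances can be chosen separately in a fixed
band, the exponent of $1/\varepsilon$ grows at least linearly in $d$, so that
the multi-asset uncertain volatility model is not semi-tractable. With two
regimes, the worst case cost at a fixed small accuracy is superpolynomial in $d$.
\end{abstract}

\section{Introduction}

Stochastic control asks how a random system should be steered so as to maximize
an expected reward. If the state has many components, the optimal value is
usually approximated by simulation, in the hope that the dimension-free rate of
Monte Carlo integration survives the optimization. Belomestny, Kaledin and
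Schoenmakers \cite{BKS} gave this hope a precise form. Let
$\mathcal C(\varepsilon,d)$ be the cost at which an algorithm reaches accuracy
$\varepsilon$ in dimension $d$. Its \textit{semi-tractability index} is
\begin{equation}\label{index}
\Gamma=\limsup_{d\nearrow\infty}\limsup_{\varepsilon\searrow0}
\frac{\log\mathcal C(\varepsilon,d)}{d\log(1/\varepsilon)},
\end{equation}
and a problem is \textit{semi-tractable} if some algorithm has $\Gamma=0$. Using
a weighted version (WSM) of the stochastic mesh of Broadie and Glasserman
\cite{BG}, they proved that optimal stopping with a fixed number of dates is
semi-tractable when the transition densities are known and obey Gaussian bounds.
The approach goes back to Rust \cite{Rust} and was extended to Markov decision
processes in \cite{BSZ}. For Gaussian transitions these bounds contain the
number of dates to a power proportional to $d$. They therefore do not give
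$\Gamma=0$ when the time step tends to zero, and for continuous time stopping
\cite{BKS} obtains $\Gamma=2$. One is led to ask which continuous time decision
problems are semi-tractable, and whether nondegeneracy of the noise is enough.

If only the drift is controlled, the Bellman equation is semilinear. For such
equations multilevel Picard methods give rates that do not depend on $d$
\cite{HJK}, and recent work treats the dependence of the constants on $d$ as well
\cite{HN,RLP}. If the volatility is controlled, the equation is fully nonlinear
and the laws of the controlled paths are mutually singular. Several simulation
methods are available \cite{FTW,KLP,AF}, but we know of no published bound with
$\Gamma=0$ for any of them under Lipschitz assumptions. General discrete time
results point the other way: for discounted problems with two actions and
nonexpansive, possibly deterministic, transitions, the optimal exponent is
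proportional to the smaller of the dimension and the effective horizon
\cite{Bel}.

In this paper we show that in continuous time the answer depends on the set of
available covariance matrices. Let the diffusion be uniformly elliptic, with
bounded Lipschitz data. Suppose that at each point these matrices lie on a
segment with ends $a_0,a_1$ satisfying $\nu^{-1}a_0\le a_1\le\nu a_0$. This
covers every such problem with two actions, as well as models with one uncertain
volatility level or one uncertain correlation parameter. The drift and the reward
may depend on the action in any way. Counting an evaluation of the Hamiltonian
as one operation, we prove that
\begin{equation}\label{intro}
\mathcal C(\varepsilon,d)\le\varepsilon^{-C\nu\log(2\nu d)},
\qquad \varepsilon\le\varepsilon_0,
\end{equation}
where $C$ is an absolute constant and $\varepsilon_0$ depends on $d$ and on the
bounds for the data. Hence $\Gamma=0$ for fixed $\nu$. By contrast, let each
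coordinate have its own variance in $[1-\theta,1+\theta]$, $0<\theta\le1/2$, as
in the uncertain volatility model \cite{ALP}. For Lipschitz payoffs we prove that
every randomized algorithm then has $\Gamma\ge\theta^2/1000$. We also show that
for two regimes no bound polynomial in both $d$ and $1/\varepsilon$ is possible.
Semi-tractability is thus the appropriate notion for this class.

The starting point of \eqref{intro} is an $L^2$ inequality for a pair of elliptic
operators, of the kind used by Brezis and Evans \cite{BE}. Related inequalities
underlie finite element methods under the Cordes condition \cite{SS}. That
condition confines the normalized covariances to a Frobenius ball of bounded
radius, whereas here $a_1-a_0$ may have Frobenius norm of order $\sqrt d$. The
inequality makes a Picard iteration contract in $L^2(dt\,dx)$, but two obstacles
remain.

First, the Hessian depends on about $\log(1/\varepsilon)$ scales. Sampling each
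of them afresh in each of about $\log(1/\varepsilon)$ iterations gives a
superpolynomial cost. We use the multilevel telescoping of \cite{Hein,HJK}, but
let nearby points share their distant samples through Wilson's multishift coupling
\cite{Wilson}, much as far fields are shared in \cite{GR}. We also replace each
sample by a Cantor-like cluster. The variance of one iteration, and the factor by
which it enlarges the mesh in a suitable sense, are then bounded independently of
the number of scales.

Second, an $L^2$ bound controls the value at a given point only after a loss of
$\varepsilon^{-cd}$. We avoid this loss with a coarse mesh which contracts towards
the initial point. It is coupled to the equation by a feedback term borrowed from
data assimilation \cite{AOT}, and errors pass through it by the maximum principle.

Section~\ref{sec:alg} presents the algorithm and its analysis.
Section~\ref{sec:low} contains the lower bounds and describes what is left open.
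The proofs are given in Section~\ref{sec:proofs}.

\section{Control problems with two volatility regimes}\label{sec:alg}

Let $A$ be a compact metric space and $W$ a $d$-dimensional Brownian motion. For
a progressively measurable $A$-valued process $\alpha$ consider
\[
dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t,\qquad X_0=x_0 .
\]
We want to compute
\begin{equation}\label{value}
U=\sup_\alpha\E\Bigl[\int_0^Tf(t,X_t,\alpha_t)\,dt+g(X_T)\Bigr].
\end{equation}
Put $a=\sigma\sigma^\top$ and
\[
H(t,x,p,M)=\max_{\alpha\in A}\bigl\{\tfrac12\tr(a(t,x,\alpha)M)
+b(t,x,\alpha)\cdot p+f(t,x,\alpha)\bigr\}.
\]
We make two assumptions, in which matrices carry the operator norm. Elsewhere
$|\cdot|$ denotes the Euclidean or Frobenius norm.

\begin{description}
\item[(AL)] The functions $b,\sigma,f,g$ are continuous, bounded by $K$, and
$K$-Lipschitz in $(t,x)$, uniformly in $\alpha$.
\item[(AS)] There are symmetric matrices $a_0(t,x),a_1(t,x)\ge K^{-1}I$, bounded
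by $K$ and $K$-Lipschitz, such that $a(t,x,\alpha)$ always lies on the segment
joining $a_0(t,x)$ and $a_1(t,x)$. Moreover $\nu^{-1}a_0\le a_1\le\nu a_0$ for
some $\nu\ge1$.
\end{description}

We charge one unit for an evaluation of $H,g,a_0$ or $a_1$, for a uniform random
number, and for an elementary operation on real numbers, including comparison and
integer part. For finite $A$ the function $H$ is an explicit maximum. An algorithm
has accuracy $\varepsilon$ if its output satisfies
$\E|\widehat U-U|\le\varepsilon$.

We first normalize the problem. Extend the horizon to $T+\varepsilon^3$, freezing
$b,\sigma,f$ at time $T$. Replace the terminal reward by the additional running
reward $\pi(t)g(x)$, where $\pi$ is the symmetric hat function on
$[T,T+\varepsilon^3]$ with integral one. This changes $U$ by
$O(\varepsilon^{3/2})$. After multiplying all rewards by $\varepsilon^6$,
rescaling time and translating space, we may assume that
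\begin{equation}\label{norm}
T=1,\qquad x_0=0,\qquad g=0 .
\end{equation}
The assumptions still hold, with the same $\nu$ and with a new $K$ depending only
on the original $K$ and $T$. Let $u(t,x)$ be the value function of the normalized
problem, extended by zero to $t>1$, and set
\[
\eta=\varepsilon^8,\qquad L=\lceil\log(1/\eta)\rceil .
\]
Below, $C$ denotes absolute constants and $C_d$ constants depending on $d,K,\nu$.
We write $X\lesssim Y$ for $X\le L^{C_d}Y$, and we always assume that $\eta$ is
small enough in terms of $d,K,\nu$. It suffices to compute $u(0,0)$ with mean
error $\lesssim\eta$.

\subsection{The coarse mesh}

For $k\le k_*=2L^7$ define
\[
t_k=(1-L^{-6})^k,\qquad\delta_k=t_k-t_{k+1}=L^{-6}t_k,\qquad
\lambda_k=\frac1{L\delta_k},
\]
and the set of nodes $\mathcal G_k=\sqrt{\delta_k}\,\{-L^9,\ldots,L^9\}^d$. The
total number of nodes with $0\le k\le k_*$ is $\lesssim1$. With $c\in\mathcal G_k$
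we associate the cell
\[
Q_{k,c}=(t_k,t_{k-1})\times\bigl(c+\sqrt{\delta_k}\,[-\tfrac12,\tfrac12]^d\bigr)
\]
and the hat function
$\Lambda_{k,c}(x)=\prod_{i}(1-|x_i-c_i|/\sqrt{\delta_k})^+$. The average of a
function $\phi$ over $Q_{k,c}$ is denoted by $\phi_{k,c}$. For a table of numbers
$\mathsf q=(\mathsf q_{k,c})$ and $t\in[t_{k+1},t_k)$ we put
\[
\mathcal I\mathsf q(t,x)=\sum_{c\in\mathcal G_k}\Lambda_{k,c}(x)\mathsf q_{k,c},
\qquad\lambda(t)=\lambda_k .
\]
We write $\Pi\phi$ for $\mathcal I$ applied to the table of averages of $\phi$.

The algorithm fills a table $\widehat w$ row by row, starting with
$\widehat w_{0,c}=0$. It returns $\widehat w_{k_*,0}$, truncated to $[-K,K]$. The
entry $\widehat w_{k,c}$ is an estimate of $w_{k,c}$, where $w=0$ for $t\ge1$ and
\begin{equation}\label{nudge}
\partial_tw+H(t,x,\nabla w,D^2w)+\lambda(t)\,(\mathcal I\widehat w-\Pi w)=0,
\qquad t<1 .
\end{equation}
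On $[t_{k+1},t_k)$ the last term involves $w$ only at times after $t_k$. Thus the
rows $i<k$ of $\widehat w$ determine $w$ on $\{t\ge t_k\}$, and in particular the
averages $w_{k,c}$ which are to be estimated next. It is essential that we
estimate averages of $w$ and not of $u$, because then the errors of successive
rows merely add up. Let $E_k$ be the event that
$|\widehat w_{i,c}-w_{i,c}|\le\eta$ for all $0\le i<k$ and $c\in\mathcal G_i$.

\begin{prop}\label{p:coarse}
For $1\le k\le k_*$, equation \eqref{nudge} has a continuous solution on
$\{t\ge t_k\}$ which is classical between the times $t_i$, and for which
$w,\partial_tw,\nabla w,D^2w$ are bounded. On $E_k$ we have $|w-u|\le k\eta$
there, and the $L^2$ norms of these four functions on any cylinder
$(t,t+1)\times B_1(x)$, $t\ge t_k$, are at most $\eta^{-C_d}$.
\end{prop}

\subsection{The local problems}

Fix $k\ge1$, $c\in\mathcal G_k$ and the earlier rows of $\widehat w$. Let
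$\ell=\lambda_k^{-1/2}$ and choose $\Sigma$ with
$\Sigma\Sigma^\top=\frac12(a_0+a_1)(t_k,c)$. From now on functions are written in
the local coordinates $z=(s,y)\in\R_+\times\R^d$ given by
\[
t=t_k+\ell^2s,\qquad x=c+\ell\,\Sigma y,
\]
and $\nabla$, $D^2$, $\Delta$ act on $y$. Let $\|\cdot\|$ be the norm of
$\mathbb H=L^2(\R_+\times\R^d)$, and set
\[
\mathcal L=1-\partial_s-\tfrac12\Delta,\qquad
S_r\phi(s,y)=\E\phi(s+r,y+W_r),\qquad G=\int_0^\infty e^{-r}S_r\,dr .
\]
We use the cutoff
\[
\chi(z)=1_{\{s\le R,\;t<1\}}\min\{1,(R-|y|)^+\},\qquad R=L^2 .
\]
Put $\mathcal D\phi=(\phi,\nabla\phi,D^2\phi)$. Let $\mathcal A\phi$ be the vector
consisting of $\phi_{k,c}$ and of the averages that enter $\Pi\phi$ on the support
of $\chi$. For $\mathsf p=(\mathsf p_0,\mathsf p_1,\mathsf p_2)$ define
\begin{align*}
\Theta(z,\mathsf p)&=\chi(z)\bigl[\ell^2H\bigl(t,x,\ell^{-1}\Sigma^{-\top}\mathsf p_1,
\ell^{-2}\Sigma^{-\top}\mathsf p_2\Sigma^{-1}\bigr)-\tfrac12\tr\mathsf p_2\bigr],\\
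\Psi(z,\mathsf p,\mathsf q)&=\Theta(z,\mathsf p)+\chi(z)\bigl[\mathsf p_0
+\ell^2\lambda(t)\,\mathcal I(\widehat w-\mathsf q)(t,x)\bigr],\\
\mathcal M\phi(z)&=\Psi(z,\mathcal D\phi(z),\mathcal A\phi).
\end{align*}
Where $\chi=1$, equation \eqref{nudge} reads $\mathcal Lw=\mathcal Mw$. This
suggests the fixed point problem $v=\mathcal MGv$.

\begin{prop}\label{p:local}
Let $\rho=\nu/(\nu+1)$.
\begin{itemize}
\item[(i)] For square integrable fields $\mathsf p,\mathsf p'$ and vectors
$\mathsf q,\mathsf q'$,
\[
\|\Psi(\cdot,\mathsf p,\mathsf q)-\Psi(\cdot,\mathsf p',\mathsf q')\|
\le2\sqrt d\,\|\mathsf p-\mathsf p'\|+L^{C_d}|\mathsf q-\mathsf q'| .
\]
\item[(ii)] The map $\mathcal MG$ is a contraction of $\mathbb H$ with constant
$\rho$.
\item[(iii)] On $E_k$ its fixed point $v$ satisfies
$\|v\|+\|\nabla v\|\lesssim1$ and $|(Gv)_{k,c}-w_{k,c}|\lesssim\eta^3$.
\end{itemize}
\end{prop}

\subsection{The clustered mesh}

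Let $h=\eta^6$ and $h_j=256^jh$, let $J$ be the least integer with $h_J\ge R$, and
put $G_h=\int_h^\infty e^{-r}S_r\,dr$. We construct unbiased estimators of
$\mathcal DG_h\phi$ and $\mathcal AG_h\phi$.

The basic tool is the random rounding of \cite{Wilson}. Let
$\varrho_1,\ldots,\varrho_d$ be lengths of standard Gaussian vectors in $\R^3$ and
let $\upsilon_1,\ldots,\upsilon_d$ be uniform on $[0,1]$, all independent. For
$\varsigma>0$ set
\begin{equation}\label{round}
\mathcal R(y)_i=2\varsigma\varrho_i\Bigl(\Bigl\lfloor
\frac{y_i}{2\varsigma\varrho_i}-\upsilon_i\Bigr\rfloor+\upsilon_i+\frac12\Bigr).
\end{equation}
Given $\varrho_i$, the difference $\mathcal R(y)_i-y_i$ is uniform on
$[-\varsigma\varrho_i,\varsigma\varrho_i]$. A coordinate of a Gaussian vector in
$\R^3$ is likewise uniform given the length of the vector. Hence
$\mathcal R(y)-y\sim N(0,\varsigma^2I)$ for every $y$, although $\mathcal R$ is
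piecewise constant.

A \textit{stencil of scale} $j$ consists of the following independent objects: a
uniform variable $\upsilon$ on $[0,1]$, a vector $\mathsf g\sim N(0,I)$, two
roundings $\mathcal R,\mathcal R'$ with $\varsigma^2=h_j/2$, and vectors
$\zeta_i\sim N(0,h_iI)$ for $0\le i<j$. \textit{The same objects are used for all
points $z$.} Given $z=(s,y)$, let $\widehat s$ be the unique point of
$255h_j(\upsilon+\mathbb Z)$ in $[s+h_j,s+h_{j+1})$, and put
\[
r=\widehat s-s,\qquad
y^\circ=y+\Bigl(r-\varsigma^2-\sum_{i<j}h_i\Bigr)^{1/2}\mathsf g,\qquad
\mathsf n=\frac{\mathcal R(y^\circ)-y^\circ}{\varsigma}.
\]
Consider the cluster average
\[
\overline\phi=2^{-j}\sum_{\epsilon\in\{-1,1\}^j}
\phi\Bigl(\widehat s,\;\mathcal R(y^\circ)+\sum_{i<j}\epsilon_i\zeta_i\Bigr),
\]
and let $\overline\phi{}'$ be the same average with $\mathcal R'$ in place of
$\mathcal R$. We define
\begin{equation}\label{stencil}
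\mathsf T_j\phi(z)=255h_je^{-r}\Bigl(\overline\phi,\;
\frac{\mathsf n}{\varsigma}(\overline\phi-\overline\phi{}'),\;
\frac{\mathsf n\mathsf n^\top-I}{\varsigma^2}(\overline\phi-\overline\phi{}')\Bigr)
\end{equation}
and $\mathsf T=\sum_{j<J}\mathsf T_j$, with independent stencils for different $j$.

For each cell occurring in $\mathcal A$, the corresponding component of
$\mathsf A\phi$ is the mean of $\lceil1/\eta\rceil$ independent copies of
$e^{-h}\phi(Z+(h+r,W_{h+r}))$. Here $Z$ is uniform in the cell, $r$ is standard
exponential, and $Z,r,W$ are independent.

\begin{prop}\label{p:var}
Let $\phi\in\mathbb H$ be a Borel function vanishing for $s>R$. Then
$\E\mathsf T\phi=\mathcal DG_h\phi$, $\E\mathsf A\phi=\mathcal AG_h\phi$, and
\[
\E\|\mathsf T\phi-\mathcal DG_h\phi\|^2\le Cd^2\|\phi\|^2,\qquad
\E|\mathsf A\phi-\mathcal AG_h\phi|^2\lesssim\eta\|\phi\|^2 .
\]
\end{prop}

Set $n=\lceil6(\nu+1)L\rceil$ and $N=\lceil C_1\nu^2d^3\rceil$, where $C_1$ is a
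sufficiently large absolute constant. For $1\le l<m\le n+1$ let
$\mathsf T_{m,l}$ and $\mathsf A_{m,l}$ be means of $N16^{m-l}$ copies of
$\mathsf T$ and $\mathsf A$. All copies are independent of each other and of the
earlier rows. Starting from $V_0=0$, define
\begin{equation}\label{iter}
\begin{gathered}
\mathsf p^{(m)}=\sum_{l=1}^{m-1}\mathsf T_{m,l}(V_l-V_{l-1}),\qquad
\mathsf q^{(m)}=\sum_{l=1}^{m-1}\mathsf A_{m,l}(V_l-V_{l-1}),\\
V_m(z)=\Psi\bigl(z,\mathsf p^{(m)}(z),\mathsf q^{(m)}\bigr).
\end{gathered}
\end{equation}
The new entry $\widehat w_{k,c}$ is the component of $\mathsf q^{(n+1)}$ that
belongs to $Q_{k,c}$.

\subsection{Cost estimation}

The random functions $V_m$ are needed only on finite sets. Put
$\mathcal S_{n+1}=\{0\}$. For $l=n,\ldots,1$, let $\mathcal S_l$ consist of
$\mathcal S_{l+1}$ and, for every $m>l$, of the points used by $\mathsf A_{m,l}$
and the points used by $\mathsf T_{m,l}$ at the elements of $\mathcal S_m$. These
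sets do not depend on any function values. Once they are built, we compute $V_l$
on $\mathcal S_l$ for $l=1,\ldots,n$, once for each distinct point. Because of the
rounding, most of the generated points coincide.

\begin{prop}\label{p:cost}
The expected cost of computing one entry $\widehat w_{k,c}$ is
$\lesssim\eta^{-4}(C\nu^2d^5)^{n+1}$.
\end{prop}

\subsection{Error and complexity analysis}

\begin{prop}\label{p:err}
Conditionally on any earlier rows for which $E_k$ holds,
\[
\bigl(\E|\widehat w_{k,c}-w_{k,c}|^2\bigr)^{1/2}\lesssim\eta^3 .
\]
\end{prop}

Combining these propositions gives our main result.

\begin{thm}\label{t:main}
There is an absolute constant $C$ with the following property. Assume (AL) and
(AS). Then for $0<\varepsilon\le\varepsilon_0(d,K,T,\nu)$ the algorithm above
computes the value \eqref{value} with accuracy $\varepsilon$ at expected cost
\[
\mathcal C(\varepsilon,d)\le\varepsilon^{-C\nu\log(2\nu d)} .
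\]
In particular, the problem is semi-tractable if $\nu$ is bounded as
$d\to\infty$, and more generally if $\nu=o(d/\log d)$. The constants $K$ and $T$
may depend on $d$ arbitrarily.
\end{thm}

\section{Lower bounds}\label{sec:low}

In this section $T=1$, $x_0=0$, $b=0$, $f=0$ and $\sigma=a^{1/2}$. The dynamics are
known. The payoff $g:\R^d\to[0,1]$ is an unknown $1$-Lipschitz function, which an
algorithm may evaluate at adaptively and randomly chosen points. Let
$\mathcal N(\varepsilon,d)$ be the infimum, over all algorithms having accuracy
$\varepsilon$ for every such $g$, of the worst case expected number of
evaluations.

\begin{thm}\label{t:low}
\begin{itemize}
\item[(i)] Let $0<\theta\le1/2$, $A=[1-\theta,1+\theta]^d$ and
$a(\alpha)=\operatorname{diag}(\alpha)$. If $\theta^2d\ge6000$ and
$\varepsilon\le\varepsilon_0(\theta)$, then
\[
\mathcal N(\varepsilon,d)\ge\tfrac12\,\varepsilon^{-\theta^2d/1000}.
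\]
Hence every algorithm has $\Gamma\ge\theta^2/1000$.
\item[(ii)] For every sufficiently large $d$ there is a model with two actions and
time-dependent covariances, satisfying (AL) and (AS) with $K=\nu=2$, for which
\[
\mathcal N(1/32,d)\ge2^{\lfloor d^{1/6}\rfloor-1}.
\]
\end{itemize}
\end{thm}

The proof of (i) rests on the fact that an arbitrarily narrow volatility band lets
the controller concentrate the terminal law on a thin set. Singular laws of this
type go back to Fabes and Kenig \cite{FK}. We choose the set at random and hide the
payoff on it.

\paragraph{Discussion}

Table~\ref{tab} compares the indices. Uniform ellipticity does not imply
semi-tractability. One volatility parameter of any fixed range is harmless for the
index, while one parameter per coordinate is not, however small its fixed range.
Part (ii) of Theorem~\ref{t:low} shows that $\varepsilon_0$ in
Theorem~\ref{t:main} must depend on $d$.

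Theorem~\ref{t:main} is an asymptotic statement. Its constants are far too large
for computation, and we report no numerical experiments. We do not know whether
the factor $\log d$ is necessary. The theorem does not cover three or more
covariance matrices in general position, for which our $L^2$ contraction is not
available. Nor does it cover problems with a stopping decision, so it does not
improve the first entry of the table.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Stopping, WSM \cite{BKS} & Two regimes, fixed $\nu$ & One band per coordinate\\
\hline
$2$ & $0$ & $\ge\theta^2/1000$\\
\hline
\end{tabular}
\end{center}
\caption{The index \eqref{index} for continuous time problems. The first two
entries are attained by specific algorithms, and the last bound holds for every
algorithm.\label{tab}}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{p:coarse}}

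In this proof we use the original coordinates. We need two classical facts about
the equation $\partial_t\phi+H(t,x,\nabla\phi,D^2\phi)+F=0$, whose coefficients
are bounded, Lipschitz and uniformly elliptic, and which is convex in $D^2\phi$.

\begin{description}
\item[(F1)] There is $\beta=\beta(d,K)\in(0,1)$ such that, on a strip
$[t',t'']\times\R^d$, for bounded Lipschitz $F$ and terminal data in
$C_b^{2+\beta}$, the equation has a solution in $C_b^{1+\beta/2,2+\beta}$. This is
the Evans--Krylov theory, see \cite{Kry87,Wang}.
\item[(F2)] Let $F$ be bounded and let $\phi$ be a strong solution with bounded
derivatives on $(t,t+2)\times B_2(x)$. Then the $L^2$ norms of
$\partial_t\phi,\nabla\phi,D^2\phi$ on $(t,t+1)\times B_1(x)$ are at most
$C_d(1+\|\phi\|_\infty+\|F\|_\infty)$. This follows from the interior $W^{1,2}_p$
estimate with $p>d+1$, see \cite{Wang,DKL}.
\end{description}

On $[t_{i+1},t_i)$ the function $F=\lambda(\mathcal I\widehat w-\Pi w)$ is
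determined by what has already been constructed. It is constant in $t$, and bounded
and Lipschitz in $x$. So (F1) defines $w$ strip by strip. By the verification
theorem \cite{Kry80}, $w$ is the value function for the running reward $f+F$.

On $E_k$ we have $|F|\le\lambda_i\eta$ on the $i$-th strip, $i<k$. Hence, for
$t\ge t_k$,
\[
|w-u|\le\sum_{i<k}\delta_i\lambda_i\eta\le k\eta .
\]
Since $t_{k_*}\ge e^{-3L}$, we also have $\lambda_i\le\eta^{-4}$. For $t>1$ freeze
$H$ at time $1$ and put $F=-H(1,x,0,0)$. Then $w$ is a strong solution on all of
$\{t>t_k\}$, and (F2) gives the last assertion.

\subsection{Proof of Proposition~\ref{p:local}}

\textit{Geometry.} We have $\ell=L^{-5/2}\sqrt{t_k}$. On the support of $\chi$,
therefore,
\[
0\le t-t_k\le L^{-3}t_k,\qquad|x-c|\le C_dL^{-1/2}\sqrt{t_k}.
\]
Every strip $[t_{i+1},t_i)$ meeting this support has $i<k$ and
$1\le t_i/t_k\le1+3L^{-3}$. Thus $1-3L^{-3}\le\ell^2\lambda(t)\le1$ there.
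Moreover
\[
|x|_\infty\le(L^6+C_dL^{-1/2})\sqrt{t_k}\le L^6\sqrt{t_{k-1}}\le L^9\sqrt{\delta_i},
\]
so the hat functions $\Lambda_{i,c'}$, $c'\in\mathcal G_i$, sum to one on the
support. In local coordinates, the cells occurring in $\mathcal A$ have duration
comparable to $L^{-1}$ and width comparable to $L^{-1/2}$, up to factors $C_d$.
Their number and their distance from the origin are $\lesssim1$. In particular
\begin{equation}\label{Abound}
|\mathcal A\phi|\lesssim\|\phi\| .
\end{equation}

Let $B=\frac12\Sigma^{-1}(a_1-a_0)(t_k,c)\Sigma^{-\top}$. By (AS) its operator
norm is at most $\kappa=(\nu-1)/(\nu+1)$. On the support of $\chi$ we have, for
every action,
\[
\Sigma^{-1}a(t,x,\alpha)\Sigma^{-\top}=I+\vartheta B+O(L^{-1/2}),\qquad
\ell\,\Sigma^{-1}b(t,x,\alpha)=O(L^{-1/2}),
\]
with some $\vartheta\in[-1,1]$ and with constants $C_d$. Consequently
\begin{equation}\label{Theta}
|\Theta(z,\mathsf p)-\Theta(z,\mathsf p')|\le\chi(z)\Bigl(
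\tfrac12\bigl|\tr B(\mathsf p_2-\mathsf p_2')\bigr|
+C_dL^{-1/2}|\mathsf p-\mathsf p'|\Bigr).
\end{equation}
Since $|B|\le\sqrt d$ and $\|\chi\|\lesssim1$, this proves (i).

\medskip
\textit{Contraction.} Let $\mathbb W$ be the space of functions $e$ with
$e,\partial_se,\nabla e,D^2e\in\mathbb H$, with its natural norm. The operator
$G:\mathbb H\to\mathbb W$ is the inverse of $\mathcal L$. After extension by zero
to $s<0$, it acts as the Fourier multiplier $(1-i\tau+|\xi|^2/2)^{-1}$. As
$|\xi^\top B\xi|\le\kappa|\xi|^2$, Plancherel's theorem gives
\begin{equation}\label{mult}
\|e\|_{\mathbb W}\le C\|\mathcal Le\|,\qquad
\|\tfrac12\tr(BD^2e)\|\le\kappa\|\mathcal Le\|,\qquad e\in\mathbb W .
\end{equation}

Now let $\omega(z)=\exp(-\gamma(s+\sqrt{1+|y|^2}))$, with $\gamma=0$ or
$\gamma=L^{-1/2}$, and suppose that $\omega e\in\mathbb W$. The first and second
derivatives of $\omega$ are bounded by $C_d\gamma\omega$. Commuting $\omega$ with
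$\mathcal L$, $\partial_s$, $\nabla$ or $D^2$ therefore costs at most
$C_d\gamma\|\omega e\|_{\mathbb W}$. Applying \eqref{mult} to $\omega e$ and
absorbing these terms, we obtain
\begin{equation}\label{multw}
\begin{gathered}
\|\omega\mathcal De\|+\|\omega\partial_se\|\le C_d\|\omega\mathcal Le\|,\\
\|\tfrac12\omega\tr(BD^2e)\|\le(\kappa+C_d\gamma)\|\omega\mathcal Le\| .
\end{gathered}
\end{equation}

On the support of $\chi$, in the $i$-th strip,
$|e-\Pi e|^2\le\sum_{c'}\Lambda_{i,c'}|e-e_{i,c'}|^2$. Apply the Poincar\'e
inequality on the box $(t_{i+1},t_{i-1})\times\operatorname{supp}\Lambda_{i,c'}$,
which contains $Q_{i,c'}$ and has comparable volume. These boxes overlap at most
$C_d$ times, and $\omega$ varies by a bounded factor on each of them. In view of
their size,
\begin{equation}\label{poinc}
\|\omega\chi(e-\Pi e)\|\le C_dL^{-1/2}\bigl(\|\omega\nabla e\|+\|\omega\partial_se\|\bigr).
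\end{equation}
If $e=\phi-\phi'$, then $\mathcal M\phi-\mathcal M\phi'$ is the sum of a difference
of values of $\Theta$ and of $\chi(e-\ell^2\lambda\Pi e)$. The latter is bounded in
absolute value by $\chi|e-\Pi e|+3L^{-3}|e|$. Combining \eqref{Theta},
\eqref{multw} and \eqref{poinc} gives
\begin{equation}\label{contr}
\|\omega(\mathcal M\phi-\mathcal M\phi')\|
\le(\kappa+C_dL^{-1/2})\|\omega\mathcal Le\|\le\rho\|\omega\mathcal Le\|,
\end{equation}
because $\rho=(1+\kappa)/2$. The case $\gamma=0$ is (ii).

\medskip
\textit{Regularity.} On $E_k$ the earlier entries of $\widehat w$ are bounded by
$K+1$, by Proposition~\ref{p:coarse}. Hence
$\|v\|\le(\nu+1)\|\mathcal M0\|\lesssim1$. Write
\[
v=\Theta(\cdot,\mathcal DGv)+v_1,\qquad
v_1=\chi\bigl[Gv+\ell^2\lambda(\mathcal I\widehat w-\Pi Gv)\bigr].
\]
In local coordinates $\chi$ and the hat functions have Lipschitz constants
$\lesssim1$ in $y$. Together with \eqref{Abound} and \eqref{mult} this shows that
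$\|\nabla v_1\|\lesssim1$.

For $|y'|\le1$ let $v'(s,y)=v(s,y+y')$. By (AL),
\[
|\Theta(s,y+y',\mathsf p)-\Theta(s,y,\mathsf p)|
\le C_d|y'|(1+|\mathsf p|)\,1_{\{s\le R,\;|y|\le R+1\}} .
\]
Since $\mathcal DG$ commutes with translations in $y$, \eqref{Theta} and
\eqref{mult} yield
\[
\|v'-v\|\le\rho\|v'-v\|+L^{C_d}|y'| .
\]
Thus $\|\nabla v\|\lesssim1$.

\medskip
\textit{Localization.} Take $\gamma=L^{-1/2}$ and $e=w-Gv$. Then
$\omega e\in\mathbb W$ by Proposition~\ref{p:coarse}, and
\[
\mathcal Le=(\mathcal Lw-\mathcal Mw)+(\mathcal Mw-\mathcal MGv).
\]
By \eqref{contr},
$\|\omega\mathcal Le\|\le(\nu+1)\|\omega(\mathcal Lw-\mathcal Mw)\|$. The function
$\mathcal Lw-\mathcal Mw$ vanishes where $\chi=1$ and where $t>1$, so it is
supported in $\{s+|y|\ge R-1\}$. By Proposition~\ref{p:coarse} and
$\ell\ge\eta^2$, its $L^2$ norm on every unit cylinder of the local coordinates is
at most $\eta^{-C_d}$. Summing over these cylinders, we find
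\[
\|\omega\mathcal Le\|\lesssim\eta^{-C_d}e^{-L^{3/2}/2}\le\eta^3 .
\]
Finally, $\omega\ge1/2$ on $Q_{k,c}$, so \eqref{multw} gives
$|e_{k,c}|\lesssim\eta^3$.

\subsection{Proof of Proposition~\ref{p:var}}

Fix $j$ and put $\mathsf n'=(\mathcal R'(y^\circ)-y^\circ)/\varsigma$. For each
fixed $z$, the variables $r,\mathsf g,\mathsf n,\mathsf n',(\zeta_i)$ are
independent, $r$ is uniform on $[h_j,h_{j+1})$, and $\mathsf n,\mathsf n'$ are
standard Gaussian. Given $r$, every cluster point has law $N(y,rI)$. The weights
$\mathsf n$ and $\mathsf n\mathsf n^\top-I$ are centred and independent of
$\overline\phi{}'$. Gaussian integration by parts in $\mathsf n$ therefore gives
\[
\E\mathsf T_j\phi=\int_{h_j}^{h_{j+1}}e^{-r}\mathcal DS_r\phi\,dr .
\]
As $S_r\phi=0$ for $r>R$, these terms add up to $\mathcal DG_h\phi$.

The joint law of the above variables does not depend on $z$. In computing
$\int\E|\mathsf T_j\phi(z)|^2dz$ we may thus replace them by one copy common to all
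$z$. Then $\mathsf T_j$ becomes a convolution. At spatial frequency $\xi$ the
cluster contributes the factor $\prod_{i<j}\cos(\xi\cdot\zeta_i)$, whose mean
square is
\[
P_j(\xi)=\prod_{i<j}\frac{1+e^{-2h_i|\xi|^2}}2\le1 .
\]
The difference $\overline\phi-\overline\phi{}'$ contributes a further factor of
modulus at most $\min\{2,\varsigma|\xi\cdot(\mathsf n-\mathsf n')|\}$, and the
other shifts have modulus one. Since
$\E|\mathsf n\mathsf n^\top-I|^4\le Cd^4$, the mean square of the multiplier is at
most
\[
Ce^{-2h_j}(h_j^2+dh_j)+Cd^2P_j(\xi)\min\{1,h_j|\xi|^2\}.
\]

The first terms sum over $j$ to at most $Cd$. For $\xi\ne0$ let $j_0\ge0$ be the
least index with $h_{j_0}|\xi|^2\ge1$. Then $\sum_{j<j_0}h_j|\xi|^2\le2$, and
$P_j(\xi)\le0.6^{\,j-j_0}$ for $j\ge j_0$. So the second terms sum to at most
$Cd^2$, uniformly in $\xi$ and $J$. The variances of the independent
$\mathsf T_j$ add, which proves the bound for $\mathsf T$.

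The estimator $\mathsf A$ is unbiased by the definition of $G_h$. Its sample points
have densities $\lesssim1$ and it has $\lesssim1$ components. This gives its
variance bound.

\subsection{Proof of Proposition~\ref{p:cost}}

We measure the mesh by the length of a tree through its points. Put
\[
\mathsf D(z,z')=\sqrt h+|y-y'|+|s-s'|^{1/2},
\]
and give an edge $zz'$ the length $\mathsf D(z,z')^{1/2}$. A tree of total length
$\mathsf L$ has at most $1+h^{-1/4}\mathsf L$ vertices. The main step is the
following claim.

\medskip
\textit{Claim.} Consider a fixed tree of length $\mathsf L$, and apply one copy of
$\mathsf T$ at all of its vertices. All the points used can be attached to the tree
by new edges, and possibly auxiliary vertices, of expected total length at most
$Cd^2(\mathsf L+R^{1/4})$.

\medskip
Fix $j$ and consider the map $z\mapsto(\widehat s,\mathcal R(y^\circ))$. The map
with $\mathcal R'$ is treated in the same way. Call an edge $zz'$ \textit{cut} if
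its ends have different images, and write $\mathsf D=\mathsf D(z,z')$. The two
values of $\widehat s$ differ with probability at most $|s-s'|/h_j$. If they agree,
the two values of $y^\circ$ are within distance $(1+|\mathsf g|)\mathsf D$ of each
other. By \eqref{round}, given $\varrho$, two points $y_1,y_2$ have different
roundings with probability at most
$\sum_i|y_{1,i}-y_{2,i}|/(2\varsigma\varrho_i)$. Hence
\[
\mathbb P[\,zz'\text{ is cut}\mid\mathsf g,\varrho\,]
\le CY\min\{1,\mathsf D/\sqrt{h_j}\},
\]
where
\[
Y=(1+|\mathsf g|)\Bigl(1+\Bigl(\sum_i\varrho_i^{-2}\Bigr)^{1/2}\Bigr).
\]
Since $\E\varrho_i^{-2}=1$, we have $\E Y^2\le Cd^2$.

After deleting the cut edges, all vertices of a component have the same image. Join
this image to one vertex of the component. The new edge has length at most
\[
Ch_j^{1/4}(1+|\mathsf g|+|\varrho|)^{1/2},
\]
a random variable with second moment at most $C(dh_j)^{1/2}$. Then attach the
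cluster to the image by the binary tree of partial sums, adding
$\pm\zeta_{j-1}$ first and $\pm\zeta_0$ last. This binary tree is independent of
the cuts, and its expected length is at most
\[
C\sum_{i<j}2^{j-i}(dh_i)^{1/4}=C(dh_j)^{1/4}\sum_{i<j}2^{-(j-i)}\le C(dh_j)^{1/4}.
\]
The number of components is one plus the number of cut edges. By the
Cauchy--Schwarz inequality, the expected length added at scale $j$ is at most
\[
Cd^2h_j^{1/4}\Bigl(1+\sum_{\text{edges}}\min\{1,\mathsf D/\sqrt{h_j}\}\Bigr).
\]
Since the $h_j$ form a geometric sequence,
\[
\sum_{j<J}h_j^{1/4}\le CR^{1/4},\qquad
\sum_jh_j^{1/4}\min\{1,\mathsf D/\sqrt{h_j}\}\le C\mathsf D^{1/2}.
\]
Summing over $j$ proves the claim.

\medskip
We now build trees $\mathcal T_{n+1},\ldots,\mathcal T_1$ whose vertex sets are
increasing and contain $\mathcal S_{n+1},\ldots,\mathcal S_1$, starting from the
single vertex $0$. To obtain $\mathcal T_l$ from $\mathcal T_{l+1}$, apply the
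claim to $\mathcal T_m$ and to each copy of $\mathsf T$ in $\mathsf T_{m,l}$, for
every $m>l$. These copies are independent of $\mathcal T_m$. Join the points of
$\mathsf A_{m,l}$ directly to the origin, which adds an expected length
$\lesssim\eta^{-1}$ for each copy of $\mathsf A$. Finally pass to a spanning tree.

Let $\mathsf L_l$ be the expected length of $\mathcal T_l$. For some
$\mathsf L_*\lesssim\eta^{-1}$ we get
\[
\mathsf L_l\le\mathsf L_{l+1}+Cd^2N\sum_{m>l}16^{m-l}(\mathsf L_m+\mathsf L_*).
\]
Backward induction gives
$\mathsf L_l+\mathsf L_*\le\mathsf L_*(C'd^2N)^{n+1-l}$ with an absolute constant
$C'$. Therefore
\[
\E|\mathcal S_1|\lesssim\eta^{-5/2}(C\nu^2d^5)^{n}.
\]

For each point of $\mathcal S_m$, generating its stencil points and evaluating
\eqref{iter} takes $\lesssim16^n2^J\lesssim16^n\eta^{-1}$ operations and table
accesses. The vectors $\mathsf q^{(m)}$ take $\lesssim16^n\eta^{-1}$ in total.
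Deterministically $|\mathcal S_1|\le\eta^{-C_dn}$, so an access to a balanced
search tree costs $\lesssim1$. Multiplying these bounds proves the proposition.

\subsection{Proof of Proposition~\ref{p:err}}

Since $G_h=Ge^{-h}S_h$ and $\|S_h\|\le1$, the map $\mathcal MG_h$ is also a
$\rho$-contraction. Let $v_h$ be its fixed point. We have
\[
G-G_h=\int_0^he^{-r}S_r\,dr,\qquad\|D^2S_rv\|\le r^{-1/2}\|\nabla v\| .
\]
Proposition~\ref{p:local} and \eqref{Abound} then show that
\begin{equation}\label{trunc}
\|v_h-v\|\le(\nu+1)\|\mathcal MG_hv-\mathcal MGv\|\lesssim\sqrt h=\eta^3 .
\end{equation}

Put $e_m=(\E\|V_m-v_h\|^2)^{1/2}$, so that $e_0=\|v_h\|\lesssim1$. The functions
$V_l$ with $l<m$ vanish for $s>R$ and are independent of the estimators with first
index $m$. By Proposition~\ref{p:var} and telescoping, the conditional means of
$\mathsf p^{(m)}$ and $\mathsf q^{(m)}$ given these functions are
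$\mathcal DG_hV_{m-1}$ and $\mathcal AG_hV_{m-1}$. The variance bounds and
Proposition~\ref{p:local}(i) give
\[
e_m\le\rho e_{m-1}+\frac{Cd^{3/2}}{\sqrt N}\sum_{l=1}^{m-1}4^{-(m-l)}(e_l+e_{l-1}).
\]
We fix $C_1$ so that the factor in front of the sum is at most $(1-\rho)/4$. Let
$\rho_1=(1+\rho)/2\ge3/4$. If $e_l\le e_0\rho_1^l$ for all $l<m$, then
\[
e_m\le e_0\rho_1^{m-1}\Bigl(\rho+\frac{1-\rho}2\sum_{i\ge1}(4\rho_1)^{-i}\Bigr)
\le e_0\rho_1^m .
\]
So this bound holds for all $m\le n$. Since $1-\rho_1=1/(2\nu+2)$, our choice of
$n$ gives $\rho_1^n\le\eta^3$.

In the same way, the root mean square of $\mathsf q^{(n+1)}-\mathcal AG_hv_h$ is
\[
\lesssim e_n+\sum_{l=1}^n4^{-(n+1-l)}(e_l+e_{l-1})\lesssim\eta^3 .
\]
By \eqref{trunc}, \eqref{Abound} and $\|G-G_h\|\le h$, we have
$|\mathcal AG_hv_h-\mathcal AGv|\lesssim\eta^3$. It remains to apply
Proposition~\ref{p:local}(iii).

\subsection{Proof of Theorem~\ref{t:main}}

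The event $E_1$ always holds, because $w$ vanishes for $t\ge1$. By
Proposition~\ref{p:err} and Chebyshev's inequality, on $E_k$ each entry of row $k$
is wrong by more than $\eta$ with conditional probability $\lesssim\eta^4$. There
are $\lesssim1$ entries in all, so $E_{k_*+1}$ fails with probability
$\lesssim\eta^4$.

Under (AL) we have $|u(t,x)-u(0,0)|\le C_d(\sqrt t+|x|)$, see \cite{Kry80}. Also
$t_{k_*}\le\eta^2$. On $E_{k_*+1}$, Proposition~\ref{p:coarse} therefore yields
\[
|\widehat w_{k_*,0}-u(0,0)|\le\eta+k_*\eta+C_d\eta\lesssim\eta .
\]
Since $|u|\le K$, the truncated output has mean error $\lesssim\eta$. Undoing the
normalization \eqref{norm}, we obtain a mean error of at most
$C_d\varepsilon^{3/2}+L^{C_d}\varepsilon^2\le\varepsilon$.

Proposition~\ref{p:cost} holds whether or not $E_k$ occurs. The total expected cost
is thus $\lesssim\eta^{-4}(C\nu^2d^5)^{n+1}$. As $n\le C\nu\log(1/\eta)$ and
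$\eta=\varepsilon^8$, this is at most $\varepsilon^{-C\nu\log(2\nu d)}$ for small
$\varepsilon$.

\subsection{Proof of Theorem~\ref{t:low}}

We use a standard averaging argument. Suppose that a random admissible payoff $g$
satisfies
\begin{equation}\label{hide}
\mathbb P[U(g)\ge16\varepsilon]\ge3/4,\qquad\sup_x\mathbb P[g(x)\ne0]\le p .
\end{equation}
Run an algorithm of accuracy $\varepsilon$ on $g$ and on the zero payoff, with the
same internal randomness, independent of $g$. By Markov's inequality each run errs
by $8\varepsilon$ or more with probability at most $1/8$. Since $U(0)=0$, the two
outputs differ with probability at least $1/2$. They can differ only if $g$ is
nonzero at a point queried in the run on the zero payoff. That event has
probability at most $p$ times the expected number of these queries. Hence
\eqref{hide} implies $\mathcal N(\varepsilon,d)\ge1/(2p)$.

\medskip
\textit{Proof of (i).} Let $J=\lfloor2\log_2(\theta/(2304\varepsilon))\rfloor$. For
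$\varepsilon\le\varepsilon_0(\theta)$ we have $J\ge2.6\log(1/\varepsilon)$ and
$J\ge1$. Take independent phases $\varphi_{ij}$, uniform on $[0,2\pi]$, and set
\[
\Phi(x)=\sum_{i=1}^d\sum_{j=1}^J\cos(2^{j/2}x_i+\varphi_{ij}),\qquad
\mu=\frac{\theta dJ}{12},\qquad g=\frac{(\Phi-\mu/3)^+}{4d\,2^{J/2}} .
\]
Then $0\le g\le1$ and $g$ is $1$-Lipschitz. For fixed $x$, the terms of $\Phi(x)$
are independent, centred and bounded by one. Hoeffding's inequality gives
\[
\mathbb P[g(x)\ne0]\le\exp(-\theta^2dJ/2592)\le\varepsilon^{\theta^2d/1000}.
\]

A controller who knows $\varphi$ can act as follows. Let $\tau_j=1-2^{-j}$ and
\[
\psi_{ij}=2^{j/2}X^i_{\tau_{j-1}}+\varphi_{ij}\pmod{2\pi}.
\]
On $(\tau_{j-1},\tau_j]$ use the variance
$\alpha_{ij}=1-\theta\operatorname{sign}(\cos\psi_{ij})$ for coordinate $i$. After
$\tau_J$ use variance one. Given $W$ and the phases of the earlier stages,
$\psi_{ij}$ is uniform. Under the joint law of $\varphi$ and $W$, the $\psi_{ij}$
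are therefore independent, uniform, and independent of $W$.

Given $\psi$, the variable $2^{j/2}(X_1^i-X^i_{\tau_{j-1}})$ is thus centred
Gaussian with variance $\alpha_{ij}+\beta_{ij}$. Here $\beta_{ij}\le3/2$ comes from
the later stages and is independent of $\psi_{ij}$. It follows that
\begin{align*}
\E\cos(2^{j/2}X_1^i+\varphi_{ij})
&=\E\bigl[\cos(\psi_{ij})e^{-\alpha_{ij}/2}\bigr]\,\E e^{-\beta_{ij}/2}\\
&\ge\frac2\pi e^{-1/2}\sinh(\theta/2)\,e^{-3/4}\ge\frac\theta{12}.
\end{align*}
So $\E[\Phi(X_1)\mid\varphi]$ has mean at least $\mu$. It is a sum of $d$
independent variables bounded by $J$, one for each coordinate. By Chebyshev's
inequality it is smaller than $2\mu/3$ with probability at most
$1296/(\theta^2d)\le1/4$. Outside this event,
\[
U(g)\ge\frac{\mu}{12d\,2^{J/2}}\ge\frac{\theta}{144\cdot2^{J/2}}\ge16\varepsilon .
\]
Thus \eqref{hide} holds with $p=\varepsilon^{\theta^2d/1000}$.

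\medskip
\textit{Proof of (ii).} Let $m=\lfloor d^{1/6}\rfloor$, and let $P_1,\ldots,P_m$ be
the projections onto disjoint blocks of $m^5$ coordinates. Put
$I_i=((i-1)/m,i/m)$ and
\[
a_0=I,\qquad a_1(t)=I+\sum_{i=1}^m\dist(t,\R\setminus I_i)\,P_i .
\]
For $\iota\in\{0,1\}^m$, use regime $\iota_i$ on $I_i$. Then $P_iX_1$ is centred
Gaussian with covariance $(1+\iota_i/(4m^2))P_i$. The two radii
\[
r_0=m^{5/2},\qquad r_1=m^{5/2}\bigl(1+1/(4m^2)\bigr)^{1/2}
\]
differ by at least $\sqrt m/9$. For large $m$, the sets
\[
A_\iota=\bigl\{x:\ \bigl||P_ix|-r_{\iota_i}\bigr|\le\sqrt m/27
\text{ for all }i\bigr\}
\]
are therefore at mutual distance greater than $2$. By Gaussian concentration of the
norm and a union bound, $X_1\in A_\iota$ with probability at least $1/2$. The
payoffs $g_\iota=(1-\dist(\cdot,A_\iota))^+$ thus have disjoint supports and
satisfy $U(g_\iota)\ge1/2$. Choosing $\iota$ uniformly at random gives
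\eqref{hide} with $\varepsilon=1/32$ and $p=2^{-m}$.

\end{document}
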